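# A Sharp Lower Bound on the Cost of a Misplaced Prior in φ-Divergence Generalized Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent generalized variational inference (CGVI) maximizes an expected payoff over a $\phi$-divergence ball around the prior. A main reason for replacing the Kullback–Leibler (KL) divergence by another $\phi$-divergence is robustness to a misspecified prior. We determine how much can be gained in logarithmic score when a Gaussian prior is centered at distance $b\to\infty$ from the unique maximizer of a concave payoff. Posteriors are not restricted to a variational family, $\phi$ is finite on $(0,\infty)$, and the radius of the ball is tuned optimally. The KL posterior has regret $(c+o(1))b$ for an explicit $c>0$. Our main theorem states that, for payoffs of subexponential growth, every $\phi$-divergence has $\limsup \text{regret}/b\ge c$. The Rényi divergences of order less than one have regret at least $(1-o(1))b^2/2$, as does the prior itself. For quadratic payoffs, we find the exact asymptotic gain, of order $(\log T)/T$, of a divergence designed with knowledge of $b$ up to a large error $T$. The growth condition cannot be dropped: for a Poisson payoff, we construct one divergence that beats KL by a constant factor for all large $b$.

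## 1 Introduction

Generalized variational inference (GVI) defines a posterior as the solution of an optimization problem (Knoblauch et al., 2022). Given a payoff $M$, such as an empirical log-likelihood, and a prior $\Pi$, the CGVI problem of Javeed, Kouri and Surowiec (2023) is
$$\max_P\ \{\mathbb E_P[M] \mid D_\phi(P\|\Pi)\le\varepsilon\}. \tag{1}$$
They associate with $\phi$ the disutility function $v=\phi^*$ and show that the optimal density has the form $v'((M-\mu)/\lambda)$. The KL divergence yields the Gibbs posterior (Bissiri et al., 2016). In their regression experiment with a misplaced Gaussian prior, the Rényi and total variation divergences produce better modes than KL. They ask whether other $\phi$-divergences have similar properties or special uses.

In this paper, we compare all $\phi$-divergences at once, each at its best tolerance $\varepsilon$. Modes are not suited to such a comparison, because the KL mode already tends to the maximizer of $M$ as $\varepsilon$ grows. Instead, we fix the data and a distribution $Q$ that ought to be reported, for example the posterior under the true model and a flat prior. The *regret* of $P$ is $D_{\rm KL}(Q\|P)$, its excess expected logarithmic score (Bernardo, 1979). We then move the center of the prior a distance $b$ away from the maximizer of $M$.

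The table shows our results for the payoff $-|\theta|^2/2$ on $\mathbb R^d$, with $Q=N(0,I)$ and a Gaussian prior of unit covariance. Here $Z\sim N(0,I)$.

| Divergence, at its best tolerance | Regret as $b\to\infty$ |
|---|---|
| Rényi of order $\alpha\in(0,1)$ | at least $(1-o(1))\,b^2/2$ |
| KL | $(\sqrt d+o(1))\,b$ |
| any fixed $\phi$ | at least $(\sqrt d-o(1))\,b$ along a sequence |
| best $\phi$ for the range $[b-T,b]$, worst case, $T$ large | $\big(\sqrt d-(1+o_T(1))\frac{\log T}{4T}+o(1)\big)\,b$ |
| best $\phi$ for the given $b$ | $(\mathbb E\lvert Z\rvert+o(1))\,b$ |

The third row is the main result (Theorem 5). It holds, with the appropriate constant, for every concave payoff with a unique maximizer and subexponential growth. It allows any $Q$ with a positive density and mild moment bounds, so the model may be misspecified too.

The last row shows why no argument at a single $b$ can prove it. A divergence gains on KL if $\log v'$ is suitably convex near the value that normalizes the posterior. Moving the prior moves that value. We show that a gain at every position forces so much convexity that the posterior could not be normalized.

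Earlier results on prior misspecification in GVI are mostly positive. Knoblauch et al. (2022) report robustness of Rényi penalties in experiments with parametric variational families. Mildner et al. (2025) prove that bounded divergences give posteriors that concentrate near the loss minimizers whatever the prior. Concentration does not penalize overconfidence, so their result is compatible with ours. Avella Medina et al. (2022) use a KL criterion to compare learning rates under model misspecification. Westerhout and Nguyen (2026) give exact formulas and existence criteria for unrestricted GVI, and Lemma 1 below is a version of this known characterization. Sending the prior and the data apart is the classical asymptotic regime of conflict resolution (Dawid, 1973; O'Hagan and Pericchi, 2012). Our main proof touches an unknown function from below by a test function, as in the theory of viscosity solutions (Crandall et al., 1992). We know of no earlier lower bound in this regime that covers all $\phi$ and all tolerances.

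The paper is organized as follows. Section 2 gives the assumptions and basic estimates. Section 3 proves the lower bound and the matching upper bounds, and treats the standard divergences. Section 4 examines the growth condition, credible intervals and heavy-tailed priors.

## 2 Background

### 2.1 Notation and Problem Assumptions

We translate the maximizer of $M$ to the origin and write $V=M(0)-M$. Fix a unit vector $u\in\mathbb R^d$ and $\gamma>1$. Throughout, we assume the following.

- **(A1) Payoff.** $V:\mathbb R^d\to[0,\infty)$ is convex, vanishes only at $0$, and satisfies $V(\theta)\le Ce^{C|\theta|}$ for some $C$.
- **(A2) Prior.** $\Pi_b$ has density $\pi_b(\theta)=c_\gamma\exp(-|\theta-bu|^\gamma/\gamma)$.
- **(A3) Target.** $Q$ has a positive density $q$, and $\mathbb E_Q[\,|\log q|+V^2+|\theta|^\gamma]<\infty$.

After a linear change of variables, the case $\gamma=2$ covers Gaussian priors with any nonsingular covariance. We call $V$ *subexponential* if $\log(1+V(\theta))=o(|\theta|)$ as $|\theta|\to\infty$. This holds for least squares, quantile, Huber and logistic regression.

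By (A1), the sets $\{V\le s\}$, $s>0$, are convex bodies, the sets $\{V=s\}$ are Lebesgue-null, and $e^{-wV}$ is integrable for all $w>0$. We write $\mathbb E$ for expectation over $\theta\sim Q$, and set $S=V(\theta)$ and $m=\mathbb E S$. The law of $S$ has support $[0,\infty)$.

The distance that a sublevel set reaches toward the prior is
$$\rho(s)=\max\{\langle u,\theta\rangle\mid V(\theta)\le s\},\qquad s\ge0 .$$
This function is continuous, nondecreasing and concave, with $\rho(0)=0$. Put $\bar\rho=\rho(m)$ and
$$c_{\rm KL}=\bar\rho-\mathbb E\langle u,\theta\rangle,\qquad c_*=\mathbb E\rho(S)-\mathbb E\langle u,\theta\rangle .$$
Then $c_{\rm KL}\ge c_*$ by Jensen's inequality. Also $c_*>0$, because $\rho(V(\theta))\ge\max\{0,\langle u,\theta\rangle\}$. Finally, let
$$\kappa=b^{\gamma-1},\qquad L=b^\gamma/\gamma .$$

### 2.2 Divergences and Their Posteriors

Let $\phi:\mathbb R\to[0,\infty]$ be closed and convex, finite on $(0,\infty)$ and infinite on $(-\infty,0)$, with $\phi(1)=0$. For $P=p\Pi+P_s$, with $P_s$ singular with respect to $\Pi$, set
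$$D_\phi(P\|\Pi)=\mathbb E_\Pi[\phi(p)]+\phi'(\infty)P_s(\mathbb R^d).$$
A *$\phi$-posterior* is a solution of (1) for some $\varepsilon>0$, or a maximizer of $\mathbb E_P[M]-\lambda D_\phi(P\|\Pi)$ for some $\lambda>0$. The optimally tuned regret is
$$R_\phi(b)=\inf\{D_{\rm KL}(Q\|P)\mid P\text{ is a $\phi$-posterior for the prior }\Pi_b\}.$$
The tuning may thus depend on $b$, $V$ and $Q$. To allow the divergence itself to be designed for a range of priors, we define
$$\Lambda_b(T)=\inf_\phi\ \sup_{0\le t\le T}\ R_\phi(b-t)/\kappa .$$
Here and below, $\kappa$ and $L$ are evaluated at $b$, not at $b-t$.

The next lemma is proved in Appendix A.

**Lemma 1 (Form of $\phi$-Posteriors).** *Let $\Pi$ be a prior as in (A2).*

1. *Let $h:\mathbb R\to[0,\infty]$ be the right derivative of $v=\phi^*$, with $h=\infty$ on $[\sup\operatorname{dom}v,\infty)$. Every $\phi$-posterior other than $\delta_0$ equals $h(a-wV)\Pi$ plus a multiple of $\delta_0$, for some $a\in\mathbb R$ and $w>0$.*
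2. *Conversely, let $h$ be a continuous, strictly increasing map of an interval $(-\infty,x_\infty)$ onto $(0,\infty)$. There is a $\phi$, depending only on $h$, with the following property. Suppose that $w>0$, $a<x_\infty$ and $\mathbb E_\Pi[h(a-wV)]\le1$, and that $\mathbb E_\Pi[h(a'-wV)]\to\infty$ as $a'\uparrow x_\infty$. Then $h(a'-wV)\Pi$ is a $\phi$-posterior for some $a'\ge a$.*

The limit condition in part 2 is automatic when $x_\infty=\infty$.

We call a probability measure *monotone* for $\Pi$ if it equals $\tilde p(V)\Pi$ plus a multiple of $\delta_0$, with $\tilde p$ nonincreasing. All $\phi$-posteriors are monotone.

### 2.3 Basic Estimates

Fix $T\ge0$ and let $t\in[0,T]$. Convexity of $x\mapsto|x-bu|^\gamma/\gamma$, applied at $x=\theta+tu$, gives
$$\pi_{b-t}(\theta)\le c_\gamma\exp\big(-L+\kappa[t+\rho(V(\theta))]\big). \tag{2}$$
Next, define $e_{b,t}$ by
$$-\log\pi_{b-t}(\theta)=L-\kappa\,[t+\langle u,\theta\rangle]+\kappa\,e_{b,t}(\theta). \tag{3}$$
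The quotient $(|x-bu|^\gamma/\gamma-L)/\kappa$ tends to $-\langle u,x\rangle$ locally uniformly. For $b\ge1$, it is bounded in absolute value by $(1+|x|)^\gamma$. Hence $\sup_t|e_{b,t}|\to0$ locally uniformly and in $L^1(Q)$.

Given a monotone $P$ for $\Pi_{b-t}$, we define its *profile* to be the nondecreasing function
$$F(s)=\frac{L-\log\tilde p(s)}{\kappa}-t .$$

**Lemma 2 (Profiles).** *As $b\to\infty$, the following hold uniformly over $t\in[0,T]$ and over all monotone $P$ for $\Pi_{b-t}$.*

1. *$F(s)\ge\rho(s)-o(1)$ for each fixed $s>0$.*
2. *$D_{\rm KL}(Q\|P)/\kappa=\mathbb EF(S)-\mathbb E\langle u,\theta\rangle+o(1)$.*
3. *$\mathbb E(\rho(S)-F(S))_+=o(1)$.*

*Proof.* Monotonicity gives $\tilde p(s)\,\Pi_{b-t}(V\le s)\le1$. For each $\eta>0$, the bounded set $\{V\le s,\ \langle u,\theta\rangle>\rho(s)-\eta\}$ has positive volume. By (3), therefore,
$$\log\Pi_{b-t}(V\le s)\ge-L+\kappa[t+\rho(s)-o(1)].$$
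This proves part 1, with an error $\eta_b(s)\ge0$ that does not depend on $t$ or $P$.

Let $Y=\log\big(q/(\tilde p(V)\pi_{b-t})\big)$. Then $\mathbb EY=D_{\rm KL}(Q\|P)$ and $\mathbb EY_-\le\mathbb Ee^{-Y}\le1$. By (3),
$$Y/\kappa=F(S)-\langle u,\theta\rangle+e_{b,t}+\kappa^{-1}\log q,$$
which proves part 2. Combining this identity with part 1 gives
$$(\rho(S)-F(S))_+\le\min\{\eta_b(S),\,\rho(S)-\langle u,\theta\rangle\}+\frac{Y_-+|\log q|}{\kappa}+|e_{b,t}| .$$
Part 3 follows by dominated convergence. ∎

The next lemma builds a divergence from a prescribed family of profiles.

**Lemma 3 (Construction of Divergences).** *Let $D:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with at most linear growth. Let $A_t$, $t\in[0,T]$, be increasing affine maps whose coefficients are bounded and whose slopes are bounded away from zero. Suppose that*
$$D(A_t(s))\ge t+\rho(s)\qquad\forall\,s\ge0,\ t\in[0,T].$$
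*Then*
$$\limsup_{b\to\infty}\Lambda_b(T)\le\sup_t\,\{\mathbb ED(A_t(S))-t\}-\mathbb E\langle u,\theta\rangle .$$
*If $D$ is affine, the bound is achieved by the KL divergence.*

*Proof.* Let $h(x)=\exp(x-\kappa D(-x)+L-C)$. By (2),
$$h(-A_t(V))\,\pi_{b-t}\le c_\gamma e^{-A_t(V)-C}.$$
For a constant $C$ independent of $b$ and $t$, the right-hand side has integral at most one. Lemma 1 gives one $\phi$ such that, for every $t$, some $\phi$-posterior for $\Pi_{b-t}$ has $\tilde p(s)\ge h(-A_t(s))$. Its profile is at most $D(A_t(s))-t+(A_t(s)+C)/\kappa$, and Lemma 2(2) gives the bound. If $D$ is affine, then $h$ is an exponential and these posteriors are Gibbs posteriors. ∎

## 3 Optimality of the Kullback–Leibler Divergence

### 3.1 Regret of the Gibbs Posterior

We begin with the benchmark.

**Theorem 4 (KL Regret).** *Under (A1)–(A3), $R_{\rm KL}(b)/\kappa\to c_{\rm KL}$.*

*Proof.* The profile of a Gibbs posterior is affine, so $\mathbb EF(S)=F(m)\ge\bar\rho-o(1)$. Lemma 2(2) gives the lower bound. For the upper bound, apply Lemma 3 with $T=0$, $A_0(s)=s$ and $D$ a tangent line to $\rho$ at $m$. ∎

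The posterior in this proof is proportional to $e^{\beta M}\Pi_b$ with $\beta=1+\kappa\rho'(m)$, where $\rho'(m)$ is any supergradient. It depends on $Q$ only through the number $m$.

### 3.2 A Lower Bound for Every Divergence

**Theorem 5 (KL Is Asymptotically Minimax).** *Assume (A1)–(A3) and let $V$ be subexponential. For every $\delta>0$ there are $T$ and $b_0$ such that $\Lambda_b(T)\ge c_{\rm KL}-\delta$ for all $b\ge b_0$. In particular, every $\phi$ satisfies*
$$\limsup_{b\to\infty}\frac{R_\phi(b)}{R_{\rm KL}(b)}\ge1 .$$

The numbers $T$ and $b_0$ do not depend on $\phi$. We prove a quantitative statement that will also give the sharp dependence on $T$. Define the constants
$$C_0=\frac{\bar\rho+1}{Q(S\ge m+1)},\qquad C_1=2(C_0+1),\qquad c_0=\frac1{4C_1(1+m)},$$
and the functions
$$\psi(z)=z-\log\min\{1+z,2\},\qquad \Omega(k)=\mathbb E\big(\rho(S)-\bar\rho-k(S-m)\big)_+ .$$
For $K\ge2C_1m$, let
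$$\Delta(K)=\sup_{0\le k\le C_1}\Big\{K\,\mathbb E\,\psi\Big(\frac{k(S-m)}K\Big)-\Omega(k)\Big\}.$$
Since $0\le\psi(z)\le z^2$ for $z\ge-1/2$, we have
$$\Delta(K)\le C_1^2\operatorname{Var}(S)/K. \tag{4}$$

**Proposition 6.** *Assume (A1)–(A3). Let $K$ be sufficiently large in terms of $C_0$ and $m$, and put $\ell=c_0K$. Suppose that $x_1\ge1$ and $T$ satisfy*
$$\rho(x_1)\ge C_0+2+K\log(2+2x_1/\ell),\qquad T\ge C_0+1+K\log(1+x_1/\ell). \tag{5}$$
*Then $\liminf_{b\to\infty}\Lambda_b(T)\ge c_{\rm KL}-\max\{\Delta(K),0\}$.*

*Proof.* Fix $\eta\in(0,1/3)$, and suppose that $\Lambda_b(T)<c_{\rm KL}-\delta$ with $\delta>0$. It suffices to show that $\delta\le\Delta(K)+4\eta$ once $b$ exceeds a threshold that does not depend on $\delta$.

*Step 1: All profiles come from one function.* There is a single $\phi$ such that, for each $t\in[0,T]$, some $\phi$-posterior for $\Pi_{b-t}$ has regret below $\kappa(c_{\rm KL}-\delta)$. By Lemma 1, its profile is
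$$F_t(s)=\frac{L-\log h(a_t-w_ts)}{\kappa}-t,$$
with the same $h$ for all $t$. Use this formula for all real $s$, and set $g(x)=F_0(m+x)$. Then $g$ is nondecreasing, and there are $y_t\in\mathbb R$ and $\omega_t>0$ such that
$$F_t(s)+t=g\big(y_t+\omega_t(s-m)\big). \tag{6}$$
By Lemma 2, for $b$ above a threshold independent of $\phi$ and $\delta$,
$$F_t(m)\ge\bar\rho-\eta,\qquad g(x_1)\ge\rho(x_1)-\eta,\qquad \mathbb E\max\{F_t(S),\rho(S)\}\le\bar\rho-\delta+\eta \tag{7}$$
for all $t\in[0,T]$. As $\rho\ge0$ and $F_t$ is nondecreasing, the last inequality implies
$$F_t(m+1)\le C_0 . \tag{8}$$

*Step 2: Touching $g$ from below by a logarithm.* Consider
$$G(x)=g(x)-K\log(\ell+x),\qquad 0\le x\le\ell+2x_1 .$$
On this interval $g\ge\bar\rho-\eta\ge-\eta$, so $\inf G$ is finite. Choose $x_*$ with $G(x_*)\le\inf G+\eta$. By (8), $G(1)\le C_0-K\log(\ell+1)$.

For $x\ge x_1$, (5) and (7) give
$$G(x)\ge C_0+2-\eta-K\log\ell>G(1)+\eta .$$
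For $x\le1/2$ and $K$ large,
$$G(x)-G(1)\ge-\eta-C_0+K\log\frac{\ell+1}{\ell+1/2}\ge-\eta-C_0+\frac K{2c_0K+2}>\eta .$$
Hence $1/2<x_*<x_1$. Comparing $G(x_*)$ with $G(1)$ also gives
$$\bar\rho-\eta\le g(x_*)\le C_0+\eta+K\log(1+x_1/\ell).$$

*Step 3: Choosing the prior.* Let
$$t=g(x_*)-\bar\rho+2\eta .$$
By Step 2 and (5), $t\in[0,T]$. By (6) and (7),
$$g(y_t)=F_t(m)+t\ge g(x_*)+\eta,$$
so $y_t>x_*$. Consequently,
$$F_t(s)+t\ge g\big(x_*+\omega_t(s-m)\big).$$
Put $k=K\omega_t/(\ell+x_*)$ and $z=k(s-m)/K$, so that
$$\ell+x_*+\omega_t(s-m)=(\ell+x_*)(1+z).$$
Suppose that $x_*+\omega_t(s-m)\ge0$. Then the point $x=\min\{x_*+\omega_t(s-m),\,\ell+2x_*\}$ lies in the domain of $G$. The inequality $G(x)\ge G(x_*)-\eta$ yields
$$F_t(s)\ge\bar\rho-3\eta+K\log\min\{1+z,2\}. \tag{9}$$

*Step 4: Bounding the slope.* Inequality (9) applies at $s=m+1$. Together with (8), it gives
$$K\log\min\{1+k/K,2\}\le C_0+1 .$$
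For large $K$ this forces $k<K$. Then $K\log(1+k/K)\ge k/2$, and so $k\le C_1$. Since $K\ge2C_1m$ and $x_*>1/2$,
$$\omega_tm=\frac{km(\ell+x_*)}K\le C_1mc_0+\frac{C_1m}Kx_*\le\frac14+\frac{x_*}2\le x_* .$$
Thus (9) holds for every $s\ge0$, and $z\ge-1/2$ for these $s$.

*Step 5: Averaging.* The function $\bar\rho+K\log\min\{1+z,2\}$ equals $\bar\rho+k(s-m)-K\psi(z)$, and it lies below the line $\bar\rho+k(s-m)$. By (9), therefore,
$$\max\{F_t(s),\rho(s)\}\ge\bar\rho+k(s-m)-K\psi(z)+\big(\rho(s)-\bar\rho-k(s-m)\big)_+-3\eta .$$
Set $s=S$, take expectations, and use (7). This gives $\delta\le\Delta(K)+4\eta$. ∎

*Proof of Theorem 5.* For each $\zeta>0$ we have $V(ru)\le e^{\zeta r}$ when $r$ is large, and so $\rho(e^{\zeta r})\ge r$. Hence $\rho(x)/\log x\to\infty$, and (5) can be satisfied for every $K$. The first claim follows from Proposition 6 and (4). The second follows from the first, Theorem 4, and the inequality $(b-t)^{\gamma-1}\le\kappa$. ∎

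### 3.3 Divergences Designed for the Prior

Theorem 5 requires $T$ to be large. We now find the gain that is possible when $T=0$ and, for quadratic payoffs, the rate at which it disappears.

**Theorem 7 (Known Distance).** *Under (A1)–(A3), $\Lambda_b(0)\to c_*$. Moreover, uniformly over all monotone $P$ for $\Pi_b$,*
$$D_{\rm KL}(Q\|P)\ge(c_*-o(1))\,\kappa .$$

*Proof.* The lower bound is parts 2 and 3 of Lemma 2. For the upper bound, apply Lemma 3 with $D(x)=\rho(x_+)$ and $A_0(s)=s$. ∎

**Remark (Law-Invariant Divergences).** This lower bound extends to any divergence that depends on $P=p\Pi+P_s$ only through the law of $p$ under $\Pi$. Indeed,
$$\mathbb E_\Pi[pV]=\int_0^\infty\mathbb E_\Pi[V\mathbb 1_{\{p>r\}}]\,dr .$$
Among sets of the same probability as $\{p>r\}$, the integrand is uniquely minimized, up to null sets, by a sublevel set of $V$. Rearranging $p$ and moving $P_s$ to the origin shows that every optimizer is monotone.

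**Theorem 8 (Approximately Known Distance).** *Assume (A2) and (A3), and let $V(\theta)=\frac12\langle H\theta,\theta\rangle$ with $H$ positive definite. Put $\varsigma^2=\langle H^{-1}u,u\rangle$. As $T\to\infty$, both $\liminf_b\Lambda_b(T)$ and $\limsup_b\Lambda_b(T)$ equal*
$$c_{\rm KL}-\Big(\frac{\varsigma^2\operatorname{Var}(S)}{4m}+o(1)\Big)\frac{\log T}T .$$

*Proof.* Here $\rho(s)=\varsigma\sqrt{2s}$. Let $k_0=\rho'(m)=\bar\rho/(2m)$. The constant in the statement is $\nu=k_0^2\operatorname{Var}(S)/2$.

*Lower bound.* We have $\psi(z)/z^2\to1/2$ as $z\to0$. By dominated convergence, as $K\to\infty$,
$$K^2\,\mathbb E\psi(k(S-m)/K)\to k^2\operatorname{Var}(S)/2$$
uniformly in $k\in[0,C_1]$. The function $\Omega$ is continuous. It is positive for $k\ne k_0$, because the line $\bar\rho+k(s-m)$ then lies strictly below $\rho$ on an interval, and $S$ has full support. Hence
$$\max\{\Delta(K),0\}\le(\nu+o(1))/K .$$
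For large $K$, condition (5) holds with $x_1=K^2\log^3K$ and a window of length $(1+o(1))K\log K$. Given $T$, apply Proposition 6 with $K=(1-\zeta)T/\log T$. Then let $T\to\infty$ and $\zeta\downarrow0$.

*Upper bound.* Choose $n\ge2$ such that $T=K\log(n/2)$, where $K=n\bar\rho$. Then $1/K=(1+o(1))(\log T)/T$. Let $D(x)=\bar\rho+K\log x$ on $[1/2,n]$, and continue $D$ by its tangent lines outside this interval. Set
$$A_t(s)=e^{t/K}(1+z),\qquad z=\frac{k_0(s-m)}K=\frac{s-m}{2mn}\ge-\frac1{2n}.$$
In this variable, $\rho(s)=\bar\rho\sqrt{1+2nz}$. We check the hypothesis of Lemma 3.

Suppose first that $A_t(s)\le n$, and put $y=\log(1+z)\in[-1/n,\log n]$. Then $D(A_t(s))-t=\bar\rho(1+ny)$. After squaring, the required inequality $1+ny\ge\sqrt{1+2nz}$ becomes
$$e^y-1-y\le ny^2/2 .$$
This holds by Taylor's theorem, since $e^y\le n$.

The equality $A_t(s)=n$ occurs at some $z_t\in[1,n-1]$. Beyond that point, $D(A_t(s))$ has constant slope $K/(1+z_t)$ in $z$, while $\rho$ has slope at most $K/\sqrt{1+2nz_t}$. Since $(1+z_t)^2\le1+2nz_t$, the inequality persists.

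Finally, $D$ is concave and $z_t\ge1$, so
$$D(A_t(s))-t\le\bar\rho+Kz-K\psi(z)\mathbb 1_{\{z\le1\}} .$$
At $s=S$, the right-hand side has expectation $\bar\rho-(\nu+o(1))/K$. Lemma 3 completes the proof. ∎

### 3.4 Examples

#### 3.4.1 Kullback–Leibler Divergence

Let $V$ be quadratic as in Theorem 8, and let $Q=N(0,H^{-1})$ be the flat-prior posterior. Then $S$ has the law of $|Z|^2/2$, and $m=\operatorname{Var}(S)=d/2$. Therefore
$$c_{\rm KL}=\varsigma\sqrt d,\qquad c_*=\varsigma\,\mathbb E|Z|,\qquad \nu=\varsigma^2/4 .$$
Since $|Z|\ge\|Z\|_1/\sqrt d$, we have $c_*/c_{\rm KL}\ge\sqrt{2/\pi}$, with equality for $d=1$. The ratio tends to one as $d\to\infty$. In this model, even a law-invariant divergence designed for the exact prior removes less than 21% of the KL regret as $b\to\infty$.

#### 3.4.2 Rényi Divergence

For $\alpha\in(0,1)$, Rényi balls are the balls of $\phi(r)=(r^\alpha-\alpha r+\alpha-1)/(\alpha-1)$. This divergence is not merely worse by a constant factor.

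**Proposition 9.** *Under (A1)–(A3), this $\phi$ satisfies $R_\phi(b)\ge(1-o(1))\,b^\gamma/\gamma$.*

By (3), $b^\gamma/\gamma$ is the leading term in the regret of the prior itself.

*Proof.* Lemma 1 gives $\tilde p(s)=(c_1+c_2s)^{-j}$ with $j=1/(1-\alpha)$, $c_1\ge0$ and $c_2>0$. Let $s_b$ be the median of $V$ under $\Pi_b$. Then $\tilde p(s_b)\le2$, and so
$$\tilde p(s)\le2\max\{1,s_b/s\}^j .$$
By (A1), $\log s_b\le O(b)=o(L)$. Let $Y$ be as in the proof of Lemma 2, with $t=0$. Then $Y/L\ge1-o(1)$ at each $\theta\ne0$, uniformly over the posteriors. Since $\mathbb EY_-\le1$, Fatou's lemma applied to $Y_+/L$ finishes the proof. ∎

#### 3.4.3 The $\chi^2$ Divergence and Total Variation

In both cases $h$ vanishes on a half-line. Every $\phi$-posterior therefore has bounded support, and $R_\phi(b)=\infty$. For total variation we also have $h\le1$ wherever it is finite. Away from the origin, the posterior then never exceeds the prior.

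## 4 Scope of the Lower Bound

### 4.1 Exponentially Growing Payoffs

When the payoff grows exponentially, a different divergence can help. We use the log-likelihood of a Poisson count equal to one, with $\theta$ the logarithm of the mean.

**Theorem 10 (A Divergence That Beats KL).** *Let $d=1$, $u=1$, $\gamma=2$ and $V(\theta)=e^\theta-1-\theta$. Let $\phi$ be generated, as in Lemma 1(2), by*
$$h(x)=e^x\quad(x<0),\qquad h(x)=\exp\big(2\log^2(1-x)\big)\quad(0\le x<1).$$
*For every $Q$ satisfying (A3), $\limsup_{b\to\infty}R_\phi(b)/R_{\rm KL}(b)<1$.*

*Proof.* The function $e^{\rho/2}$ is concave, because its inverse $y\mapsto y^2-1-2\log y$ is convex and increasing on $[1,\infty)$. Let $\tau(s)\ge1$ be its tangent line at $m$, and put $D(s)=2\log\tau(s)+\eta$. Then $D\ge\rho+\eta$. By strict concavity of the logarithm, we can fix $\eta>0$ so that $\mathbb ED(S)<\bar\rho$. Also, $D(V(\theta))\ge2\theta-C$ for some $C$ and all $\theta$.

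The function $x(s)=1-e^{(D(s)-b)/2}$ is affine and decreasing, with $x(0)<1$. Moreover,
$$\log h(x(s))=\begin{cases}(b-D(s))^2/2&\text{if }D(s)\le b,\\ 1-e^{(D(s)-b)/2}&\text{otherwise.}\end{cases}$$

We claim that $\int h(x(V))\,\pi_b\,d\theta\to0$. Write $D$ for $D(V(\theta))$.

- Where $D\le b$, we have $\theta\le(b+C)/2$ and
$$(b-\theta)^2-(b-D)^2=(D-\theta)(2b-\theta-D)\ge\eta(b-\theta).$$
This region contributes at most $\int_{-\infty}^{(b+C)/2}e^{-\eta(b-\theta)/2}\,d\theta$, which tends to zero.
- Where $D>b$, we have $h(x(V))\le1$. Furthermore, $h(x(V))\to0$ uniformly on $\{\theta\ge3b/4\}$, and $\Pi_b(\theta<3b/4)\to0$.

This proves the claim. For every $w>0$, the function $h(1-wV)$ is not integrable near $\theta=0$. By monotone convergence, the limit condition of Lemma 1(2) holds. Hence, for large $b$, some $\phi$-posterior has $\tilde p(s)\ge h(x(s))$.

In both cases of the display above,
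$$\log h(x(s))\ge b^2/2-bD(s)-e^{(D(s)-b)/2}.$$
Since $e^{D/2}$ is affine, (3) gives
$$R_\phi(b)\le b\,\big(\mathbb ED(S)-\mathbb E\theta+o(1)\big).$$
The constant $\mathbb ED(S)-\mathbb E\theta$ is less than $c_{\rm KL}$, and Theorem 4 completes the proof. ∎

### 4.2 Credible Intervals

The cost of a misplaced prior is not specific to the logarithmic score.

**Proposition 11.** *Assume (A1)–(A3) with $\gamma=2$, and let $V$ and $q$ be even. Fix $\alpha\in(0,1)$. Uniformly over monotone $P$ for $\Pi_b$, the equal-tailed $(1-\alpha)$ credible interval for $\langle u,\theta\rangle$ has $Q$-probability at most $1/2+o(1)$.*

*Proof.* We have $\pi_b(-\theta)=e^{-2b\langle u,\theta\rangle}\pi_b(\theta)$. Reflection gives $P(\langle u,\theta\rangle\le-r)\le e^{-2br}$ for $r>0$. The interval therefore lies in $[-\log(2/\alpha)/(2b),\infty)$, whose $Q$-probability tends to $1/2$. ∎

### 4.3 Heavy-Tailed Priors

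The restriction $\gamma>1$ is what makes the regret diverge. Suppose that $\gamma=1$, $Q\propto e^{-V}$ and $\mathbb Ee^{|\theta|}<\infty$. Then $\log\pi_b$ is 1-Lipschitz, and the ordinary Bayesian posterior has regret
$$\log\mathbb E\pi_b-\mathbb E\log\pi_b\le\log\mathbb Ee^{|\theta|}+\mathbb E|\theta|$$
for every $b$. This is the familiar protection given by heavy tails (O'Hagan and Pericchi, 2012). By Theorem 7, no law-invariant divergence reproduces it with a Gaussian prior.

## 5 Conclusions

For concave payoffs of subexponential growth and priors of the form (A2), a tuned KL divergence is asymptotically minimax among $\phi$-divergences against a misplaced prior, as measured by the logarithmic score. For quadratic payoffs, a gain is possible with advance knowledge of the size of the misplacement, and we have determined its asymptotic size. Theorem 10 gives a case in which a fixed divergence does improve on KL.

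Our results are conditional on the data and concern the leading order as $b\to\infty$. They do not cover restricted variational families or transport distances such as the Wasserstein distance.

## Appendix A. Proof of Lemma 1

*Part 1.* Let $P$ solve (1). The optimal value of $\mathbb E_P[V]$ is a finite, convex, nonincreasing function of $\varepsilon\ge0$, because $\mathbb E_\Pi[V]<\infty$. At $\varepsilon>0$ it has a subgradient $-\lambda\le0$. Hence $P$ minimizes $\mathbb E_P[V]+\lambda D_\phi(P\|\Pi)$ among measures of finite divergence.

Suppose that $\lambda=0$. The measures $(1-\zeta)\Pi(\cdot\mid V\le\zeta)+\zeta\Pi$ have finite divergence, and their expectations of $V$ tend to zero as $\zeta\downarrow0$. Therefore $P=\delta_0$.

It remains to treat the penalized problem with $\lambda>0$. Moving $P_s$ to the origin leaves the divergence unchanged, so $P_s$ is a multiple of $\delta_0$. If $P\ne\delta_0$, then $\mathbb E_\Pi[p]>0$, and $p$ minimizes $\mathbb E_\Pi[pV+\lambda\phi(p)]$ among nonnegative functions of the same mass. The minimum is a convex function of the mass and is finite on $(0,\infty)$. It thus has a subgradient $\mu$ at $\mathbb E_\Pi[p]$.

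It follows that $p$ minimizes $\mathbb E_\Pi[p(V-\mu)+\lambda\phi(p)]$ over all nonnegative integrable functions. Replacing $p$ by a rational constant wherever this lowers the integrand shows that $p$ is almost everywhere a pointwise minimizer. That is, $p\in\partial v((\mu-V)/\lambda)$ almost everywhere. The set $\partial v(x)$ is multivalued for only countably many $x$, and the level sets of $V$ are null. Hence $p=h((\mu-V)/\lambda)$ almost everywhere.

*Part 2.* After translating the argument of $h$, we may assume that $h(0)=1$. Let $v(x)=\int_0^xh$, with $v=\infty$ to the right of $x_\infty$, and let $\phi=v^*$. Then $\phi\ge0$, $\phi(1)=0$ and $\phi'(\infty)=x_\infty$. Moreover, $\phi$ is finite on $(0,\infty)$ and infinite on $(-\infty,0)$.

By continuity, there is $a'\in[a,x_\infty)$ with $\mathbb E_\Pi[h(X)]=1$, where $X=a'-wV$. For any $P'=p'\Pi+P'_s$, the Fenchel–Young inequality and $X<\phi'(\infty)$ give
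$$\mathbb E_{P'}[X]-D_\phi(P'\|\Pi)\le\mathbb E_\Pi[p'X-\phi(p')]\le\mathbb E_\Pi[v(X)].$$
The right-hand side is finite because $X\le v(X)\le v(a')$. Equality holds for $P=h(X)\Pi$. Thus $P$ solves the penalized problem with $\lambda=1/w$, and it solves (1) with $\varepsilon=D_\phi(P\|\Pi)$. ∎

## References

M. Avella Medina, J. L. Montiel Olea, C. Rush and A. Velez. On the robustness to misspecification of α-posteriors and their variational approximations. *Journal of Machine Learning Research*, 23, 2022.

J. M. Bernardo. Expected information as expected utility. *Annals of Statistics*, 7:686–690, 1979.

P. G. Bissiri, C. C. Holmes and S. G. Walker. A general framework for updating belief distributions. *Journal of the Royal Statistical Society, Series B*, 78:1103–1130, 2016.

M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 27:1–67, 1992.

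A. P. Dawid. Posterior expectations for large observations. *Biometrika*, 60:664–667, 1973.

A. S. Javeed, D. P. Kouri and T. M. Surowiec. A risk management perspective on statistical estimation and generalized variational inference. arXiv:2310.17376, 2023.

J. Knoblauch, J. Jewson and T. Damoulas. An optimization-centric view on Bayes' rule: Reviewing and generalizing variational inference. *Journal of Machine Learning Research*, 23, 2022.

T. Mildner, P. Giampouras and T. Damoulas. Rates of convergence of generalised variational inference posteriors under prior misspecification. arXiv:2510.03109, 2025.

A. O'Hagan and L. Pericchi. Bayesian heavy-tailed models and conflict resolution: A review. *Brazilian Journal of Probability and Statistics*, 26:372–401, 2012.

J. Westerhout and H. D. Nguyen. Exact solutions to unrestricted generalized variational inference problems. arXiv:2606.25492, 2026.
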